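\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\alph*),itemsep=2pt}

\title{DAProx: Optimal Last-Iterate Convergence\\ and Quantization at Every Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregate proximal method (AProx) for quantization-aware training has last-iterate error $O(\ln t/\sqrt t)$ on convex problems.
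We add one damping term to its update and prove the optimal rate $\sqrt2\,GR/\sqrt t$ at every iteration, for every closed convex regularizer. Here $G$ bounds the stochastic gradients of the loss alone and $R$ bounds the initial distance to a solution.
The iterates remain quantized: under piecewise-affine regularization, every nondegenerate weight is eventually exactly optimal, and for smooth losses the margin-weighted number of wrong weights decays at the minimax rate.
We also prove that the update has to change. Without damping, no schedule of step sizes, weight decay and regularization strength has worst-case error $o(\sqrt{\ln t/t})$.
\end{abstract}

\section{Introduction}

Quantization-aware training (QAT) looks for a model with small loss whose weights lie in a small finite set.
Jin et al.~\cite{parq} approach it through the problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\; F_\lambda(w):=f(w)+\lambda\Psi(w),\qquad f(w)=\E_z[f(w,z)],
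\end{equation}
where $\lambda>0$ and $\Psi$ is a convex piecewise-affine regularizer (PAR) with kinks at the quantization values.
An average of quantized models is usually not quantized, so the guarantees that matter here concern the last iterate.

We ask two things of that iterate. Its objective value should converge at the optimal rate whenever training is stopped, and its weights should sit exactly at the correct quantization values.
This paper gives a method that is optimal in both respects.

\subsection{The Aggregate Proximal Method (AProx)}

Let $g^t$ be a stochastic subgradient of $f$ at $w^t$, and let $\prox_\Psi(u)=\argmin_w\{\Psi(w)+\frac12\|w-u\|^2\}$. Norms are Euclidean unless stated otherwise.
AProx is the iteration
\begin{equation}\label{eq:aprox}
u^{t+1}=u^t-\eta_tg^t,\qquad w^{t+1}=\prox_{\gamma_t\lambda\Psi}(u^{t+1}),\qquad \gamma_t=\textstyle\sum_{s\le t}\eta_s .
\end{equation}
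It is a form of regularized dual averaging (RDA)~\cite{nesterov,xiao} and is equivalent to ProxConnect~\cite{dockhorn}.
The main theorem of~\cite{parq}, in the form proved in its appendix, assumes that each $f(\cdot,z)$ is convex and $G_f$-Lipschitz and that $\Psi$ is convex and $G_\Psi$-Lipschitz. With $\eta_t\propto1/\sqrt t$ and $R$ the initial distance to a minimizer $w^\star$, it gives
\begin{equation}\label{eq:old}
\E[F_\lambda(w^t)]-F_\lambda(w^\star)\le (G_f+\lambda G_\Psi)R\,\frac{2+1.5\ln t}{\sqrt t}.
\end{equation}

This bound leaves room in three places.
It exceeds the minimax rate by a logarithm.
It involves $G_\Psi$, although a PAR is infinite outside a box and its Lipschitz constant inside the box scales as $\sqrt d$.
Finally, it does not say whether any weight of $w^t$ is quantized.

The logarithm is well understood for stochastic gradient descent (SGD).
Step sizes that depend on the stopping time remove it~\cite{jain,zamani}, also for composite problems~\cite{liu}.
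For \emph{anytime} schedules, which do not know the stopping time, Kornowski and Shamir~\cite{ks} proved that the best rate of projected SGD is $\Theta(\sqrt{\ln t/t})$.

\subsection{Outline and contributions}

Section~\ref{sec:par} uses the optimality conditions of~\eqref{eq:problem} to define a quantization error.
Section~\ref{sec:alg} introduces the damped method, DAProx, and states our main results.
Section~\ref{sec:lower} gives two lower bounds, and Section~\ref{sec:ext} treats other problem classes. The theorems are proved in the appendices.

The closest algorithm is the quasi-monotone method of Nesterov and Shikhman~\cite{ns}, to which DAProx reduces when $\Psi=0$.
That method and its stochastic and composite versions~\cite{cutkosky,joulani,kungurtsev} already have the anytime rate $O(1/\sqrt t)$, but their iterates are averages of proximal points.
The methods of Chen et al.~\cite{chen} and Tao et al.~\cite{tao} reach this rate with a proximal point as output, but the last step follows a single noisy gradient.
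Both kinds can fail to settle on a quantized value (Section~\ref{sec:versus}).
Dual averaging does identify the structure of the solution, as Lee and Wright~\cite{lee} and Duchi and Ruan~\cite{duchi} showed under smoothness and growth conditions, but we will see that its last iterate cannot have the optimal anytime rate.
Our contributions are as follows.
\begin{itemize}[itemsep=2pt]
\item For DAProx, the right-hand side of~\eqref{eq:old} improves to $\sqrt2\,G_fR/\sqrt t$ for all $t$. We need only a second-moment bound on the gradients, and $\Psi$ can be any closed convex function.
\item The \emph{same iterates} are quantized. Every nondegenerate weight is identified in finite time, without smoothness or growth conditions. For smooth losses we bound the quantization error at every $t$, independently of $d$, and prove a matching lower bound for all estimators.
\item AProx and RDA lose a factor of at least order $\sqrt{\ln t}$ under \emph{every} predetermined choice of their parameters. So the anytime rate $O(1/\sqrt t)$ is impossible for~\eqref{eq:aprox} itself.
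\end{itemize}
To our knowledge, no earlier method has been shown to be optimal in both objective value and quantization error at every iteration.

\section{Quantization under piecewise-affine regularization}\label{sec:par}

Fix $0=q_0<q_1<\dots<q_m$ and $0\le a_0<\dots<a_{m-1}$.
The PAR of~\cite{parq} is $\Psi(w)=\sum_i\psi(w_i)$, where $\psi$ is even, vanishes at $0$, is affine with slope $a_k$ on $[q_k,q_{k+1}]$, and equals $+\infty$ beyond $q_m$.
Its kinks form the set $\cQ=\{0,\pm q_1,\dots,\pm q_m\}$, with $0$ removed if $a_0=0$.
The \emph{one-bit PAR} has $m=1$ and $a_0=0$, and is the indicator function of $[-q_1,q_1]^d$.

Define the thresholds and the hard-quantization map by
\[
\cT=\{\pm\lambda a_k:0\le k<m\},\qquad Q(v)=\{x\in\R: v\in\lambda\partial\psi(x)\}.
\]
On each connected component of $\R\setminus\cT$, the map $Q$ is constant and its value is a single point of $\cQ$.
We apply $Q$ to vectors coordinatewise, so $w\in Q(v)$ means $v\in\lambda\partial\Psi(w)$.

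\subsection{Optimality conditions}

Let $f:\R^d\to\R$ be convex and fix a minimizer $w^\star$ of $F_\lambda$. By first-order optimality, the compact set
\[
\cV^\star=\lambda\partial\Psi(w^\star)\cap\bigl(-\partial f(w^\star)\bigr)
\]
is nonempty. The \emph{margin} of coordinate $i$ is
\[
\delta_i=\min_{v\in\cV^\star}\dist(v_i,\cT).
\]
For differentiable $f$ this is the distance from $-\nabla_if(w^\star)$ to the nearest threshold.
We call coordinate $i$ \emph{nondegenerate} if $\delta_i>0$, in which case $w_i^\star\in\cQ$.

\subsection{Quantization error}

A weight with a small margin is statistically hard to determine, so we weight mistakes by their margins:
\[
H(w)=\sum_{i=1}^d\delta_i^2\,\mathbf 1\{w_i\ne w_i^\star\}.
\]
Only exact equality counts as correct. Among the weights with margin at least $\delta>0$, at most $H(w)/\delta^2$ are unquantized or wrongly quantized.

\begin{lemma}\label{lem:margin}
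If $v\in\lambda\partial\Psi(w)$, then $H(w)\le\dist(v,\cV^\star)^2$.
\end{lemma}
\begin{proof}
Let $v^\star\in\cV^\star$. If $|v_i-v_i^\star|<\delta_i$, then $v_i$ and $v_i^\star$ lie in one component of $\R\setminus\cT$, so $w_i=w_i^\star$. Hence the $i$th term of $H(w)$ is at most $(v_i-v_i^\star)^2$.
\end{proof}

\section{The Damped Aggregate Prox (DAProx) Algorithm}\label{sec:alg}

Choose $w^0\in\R^d$ and step sizes $\eta_1\ge\eta_2\ge\dots>0$. For $t=1,2,\dots$, DAProx computes
\begin{equation}\label{eq:daprox}
\begin{aligned}
u^t&=w^0-\eta_t\textstyle\sum_{s=1}^{t-1}g^s,\\
w^t&=\prox_{\eta_t\lambda\Psi}\Bigl(\tfrac{t-1}{t}\,w^{t-1}+\tfrac1t\,u^t\Bigr),
\end{aligned}
\end{equation}
and then draws a stochastic subgradient $g^t$ at $w^t$.
Like AProx, it stores two vectors and uses one gradient and one proximal map per iteration.

The proximal parameter $\eta_t$ may tend to zero, but the regularization does not fade. With $\gamma_t=t\eta_t$, completing the square gives
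\begin{equation}\label{eq:damped}
w^t=\argmin_w\Bigl\{\gamma_t\lambda\Psi(w)+\tfrac12\|w-u^t\|^2+\tfrac{t-1}{2}\|w-w^{t-1}\|^2\Bigr\}.
\end{equation}
The first two terms define an aggregate proximal step, and the third is the damping. The optimality condition of~\eqref{eq:damped} is
\begin{equation}\label{eq:v}
v^t:=\frac{u^t+(t-1)w^{t-1}-tw^t}{\gamma_t}\in\lambda\partial\Psi(w^t).
\end{equation}

\subsection{DAProx versus averaging and extrapolation}\label{sec:versus}

The regularized quasi-monotone method has the form
\[
w^t=\tfrac{t-1}{t}\,w^{t-1}+\tfrac1t\,\prox_{\gamma_t\lambda\Psi}(u^t).
\]
It applies the proximal map and then averages, whereas DAProx averages first.

To see why the order matters, let $\Psi$ be the indicator of $[-1,1]$ and $f(w,z)=-zw$, where $z=1$ with probability $3/4$ and $z=-1$ otherwise. Then $w^\star=1$, with margin $1/2$.
Once an averaged iterate is below $1$, it stays below $1$ forever.
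A method that ends each iteration with a proximal step from a feasible point along the newest gradient, such as Prox-SGD or that of~\cite{chen}, misses $1$ whenever $z=-1$.
With extrapolation~\cite{tao}, the same happens whenever the two preceding iterates equal $1$.
Almost surely, these last methods are wrong infinitely often. DAProx is wrong only finitely often, by Theorem~\ref{thm:quant} below.

The usual analysis of averaging bounds $\Psi(w^t)$ by Jensen's inequality. That is unavailable here: $w^t$ is the average of the points $y^s=sw^s-(s-1)w^{s-1}$, at which $\Psi$ may be infinite.
Our proof instead linearizes the whole accumulated regularizer at the newest iterate. By monotonicity of $\partial\Psi$, replacing the old linearization with the new one costs nothing at $y^t$.

\subsection{Convergence Analysis}

\begin{assumption}\label{asmp}
\leavevmode
\begin{enumerate}
\item $f:\R^d\to\R$ is convex, $\Psi$ is proper, closed and convex, and $F_\lambda$ has a minimizer $w^\star$ with $\|w^0-w^\star\|\le R$, where $R>0$.
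\item $g^t=g(w^t,z^t)$, where the $z^t$ are i.i.d., $g$ is measurable, and $\E_z[g(w,z)]\in\partial f(w)$ for $w\in\dom\Psi$.
\item $\E_z\|g(w,z)\|^2\le G^2$ for $w\in\dom\Psi$, where $G>0$.
\end{enumerate}
\end{assumption}

The hypotheses of~\eqref{eq:old} imply these with $G=G_f$.

\begin{theorem}[Last-iterate convergence of DAProx]\label{thm:main}
Let Assumption~\ref{asmp} hold.
\begin{enumerate}
\item If $\eta_t=R/(G\sqrt{2t})$, then for every $t\ge1$,
\[
\E[F_\lambda(w^t)]-F_\lambda(w^\star)\le\frac{\sqrt2\,GR}{\sqrt t}.
\]
\item With the same step sizes, suppose that $\|g^s\|\le G$ almost surely for all $s$. Then for each $t\ge1$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
F_\lambda(w^t)-F_\lambda(w^\star)\le\bigl(2+3\ln(1/\varepsilon)\bigr)\frac{GR}{\sqrt t}.
\]
\item If $\eta_t=R/(G\sqrt T)$ for a given $T$, then $\E[F_\lambda(w^T)]-F_\lambda(w^\star)\le GR/\sqrt T$.
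\end{enumerate}
\end{theorem}

The iterate $w^T$ uses $T-1$ subgradients. In dimension at least $T$, no deterministic first-order method with that many calls can guarantee less than $GR/\sqrt T$, even without noise and with $\Psi=0$~\cite{drori}.
Part~(c) meets this bound exactly, and part~(a) is within a factor $\sqrt2$ of it at all times.

The next theorem shows that these iterates are quantized. Write $\bar g^t=\frac1t\sum_{s=1}^tg^s$.

\begin{theorem}[Last-iterate quantization]\label{thm:quant}
Let Assumption~\ref{asmp} hold, let $\Psi$ be a PAR, and let $\eta_t=R/(G\sqrt{2t})$.
\begin{enumerate}
\item For every $t\ge1$, we have $w^t\in Q(v^t)$ and $\E\|v^t+\bar g^t\|^2\le12G^2/t$.
\item Almost surely $\dist(v^t,\cV^\star)\to0$. In particular, almost surely $w_i^t=w_i^\star\in\cQ$ for all nondegenerate $i$ and all sufficiently large $t$.
\item If $f$ has an $L$-Lipschitz gradient on $\R^d$, then for every $t\ge1$,
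\[
\E[H(w^t)]\le\E\|v^t+\nabla f(w^\star)\|^2\le47\,\Delta_t,\qquad
\Delta_t:=\min\Bigl\{G^2,\ \frac{LGR}{\sqrt t}+\frac{G^2}{t}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

By part~(a), $w^t$ is the hard quantization of the negative mean gradient, up to a vanishing perturbation of the input. This is the property through which~\cite{parq} explains the straight-through estimator, and damping preserves it.
The method uses neither $L$ nor the margins. The bounds on $v^t$ hold for every closed convex $\Psi$, with the same proof.

\section{Lower bounds}\label{sec:lower}

We first show that tuning cannot replace damping. For positive sequences $\alpha_t,\beta_t,\gamma_t$, consider the undamped method
\begin{equation}\label{eq:undamped}
w^1=w^0,\qquad w^{t+1}=\prox_{\gamma_t\lambda\Psi}\Bigl(w^0-\frac1{\beta_t}\sum_{s=1}^t\alpha_sg^s\Bigr).
\end{equation}
This family contains AProx ($\beta_t=1$), RDA ($\alpha_t=1$), and AProx with any schedule of decay of the latent weights toward $w^0$.
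Let $\cE_t$ be the supremum of $F_\lambda(w^{t+1})-F_\lambda(w^\star)$ over all dimensions, all one-bit PARs, and all $G$-Lipschitz convex $f$ with noiseless subgradients and $\|w^0-w^\star\|\le R$.

\begin{theorem}\label{thm:undamped}
For every choice of the three sequences, $\cE_t>2^{-9}GR\sqrt{\ln t/t}$ for infinitely many $t$.
\end{theorem}

For constant $\beta_t$ this is essentially the lower bound of~\cite{ks}. We use their hard functions, which go back to Harvey et al.~\cite{harvey}. The new step is an argument that covers arbitrary $\beta_t$ and arbitrary growth of $\alpha_t$.

Next we show that Theorem~\ref{thm:quant}(c) is optimal in all of $L$, $G$, $R$ and $t$.

\begin{theorem}\label{thm:minimax}
For all $L,G,R>0$ and $t\ge1$ there are two problems satisfying the hypotheses of Theorem~\ref{thm:quant}(c), with a one-bit PAR and unique minimizers, that differ only in the law of $z$ and have the following property. Every possibly randomized estimator $\hat w$ based on $z^1,\dots,z^t$ has $\E[H(\hat w)]\ge10^{-4}\Delta_t$ on at least one of them.
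\end{theorem}

\section{DAProx for other problem classes}\label{sec:ext}

Choose weights $\alpha_t>0$, and put $A_t=\sum_{s=1}^t\alpha_s$ and $A_0=0$.
Before step $t$, choose from the past a gradient prediction $\hat g^t$ and a differentiable strongly convex function $h_t:\R^d\to\R$. The general form of DAProx is
\begin{equation}\label{eq:general}
w^t=\argmin_w\Bigl\{\Bigl\langle\sum_{s=1}^{t-1}\alpha_sg^s+\alpha_t\hat g^t,\,w\Bigr\rangle+A_t\lambda\Psi(w)
+\frac{\alpha_t}{A_t}\,h_t\Bigl(\frac{A_tw-A_{t-1}w^{t-1}}{\alpha_t}\Bigr)\Bigr\}.
\end{equation}
Taking $\alpha_t=1$, $\hat g^t=0$ and $h_t(x)=\|x-w^0\|^2/(2\eta_t)$ gives~\eqref{eq:daprox}.

\begin{theorem}\label{thm:ext}
Let Assumption~\ref{asmp}(a,b) hold, and write $\epsilon_t=\E[F_\lambda(w^t)]-F_\lambda(w^\star)$. The following bounds hold for all $t\ge1$.
\begin{enumerate}
\item Let $h:\R^d\to\R$ be differentiable and $\rho$-strongly convex in some norm, with Bregman divergence $D_h(w^\star,w^0)\le\Theta$, where $\Theta>0$. Let Assumption~\ref{asmp}(c) hold in the dual norm. With $\alpha_t=1$, $\hat g^t=0$ and $h_t=G\sqrt{t/(\rho\Theta)}\,D_h(\cdot,w^0)$,
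\[
\epsilon_t\le2G\sqrt{\Theta/(\rho t)}.
\]
\item Let Assumption~\ref{asmp}(c) hold and let $f$ be $\mu$-strongly convex on $\dom\Psi$. With $\alpha_t=t$, $\hat g^t=0$ and $h_t(x)=\frac\mu2\|x-w^0\|^2+\frac\mu2\sum_{s=1}^{t-1}s\|x-w^s\|^2$,
\[
\epsilon_t\le\frac{\mu R^2}{t^2}+\frac{3G^2}{\mu t}.
\]
\item Let $\nabla f$ be $L$-Lipschitz on $\R^d$ with $L>0$, and let $\E_z\|g(w,z)-\nabla f(w)\|^2\le\sigma^2$ on $\dom\Psi$. Let $w^0\in\dom\Psi$ and $g^0=g(w^0,z^0)$. With $\alpha_t=t$, $\hat g^t=g^{t-1}$ and $h_t(x)=(4L+\sigma t^{3/2}/R)\|x-w^0\|^2$,
\[
\epsilon_t\le\frac{8LR^2}{t^2}+\frac{4\sigma R}{\sqrt t}.
\]
\end{enumerate}
\end{theorem}

Part~(a) covers the Bregman setting of~\cite{parq}. In the setting of~(b), the best anytime rate of SGD is $\ln t/t$~\cite{defeo}.
The rates in~(b) and~(c) are known for other methods~\cite{chen,joulani}, and we take the use of predictions from~\cite{cutkosky,joulani}. Here they are attained by a single sequence of proximal outputs, which are also the points where gradients are evaluated.

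\section{Conclusion}

One damping term removes both the logarithm and the dependence on the regularizer from the last-iterate bound of AProx.
The resulting iterates are optimal up to absolute constants at every step, in objective value and, for smooth losses, in quantization error. No undamped schedule has this property.

Our results are theoretical and concern convex losses. We have not tested DAProx on neural networks, and we do not know the best anytime constant between $1$ and $\sqrt2$.

\appendix

\section{Convergence analysis}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the general method~\eqref{eq:general}. Suppose that $h_t$ is $\beta_t$-strongly convex in a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and put $h_0=0$. Define
$y^t=(A_tw^t-A_{t-1}w^{t-1})/\alpha_t$, so that
\begin{equation}\label{eq:y}
y^t-w^t=\frac{A_{t-1}}{\alpha_t}(w^t-w^{t-1}),\qquad
y^t-w^{t-1}=\frac{A_t}{\alpha_t}(w^t-w^{t-1}).
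\end{equation}
The optimality condition of~\eqref{eq:general} provides $v^t\in\lambda\partial\Psi(w^t)$ with
\begin{equation}\label{eq:opt}
\sum_{s=1}^{t-1}\alpha_sg^s+\alpha_t\hat g^t+A_tv^t+\nabla h_t(y^t)=0.
\end{equation}
For method~\eqref{eq:daprox}, this is the vector in~\eqref{eq:v}.

Let $p^t\in\partial f(w^t)$ be the conditional mean of $g^t$ given the earlier samples, and let $\xi^t=g^t-p^t$. Those samples determine $w^t$, $y^t$ and $v^t$. Define
\begin{align*}
D_t(x)&=f(x)-f(w^t)-\ip{p^t}{x-w^t}\ge0,\\
B_t&=\lambda\Psi(w^\star)-\lambda\Psi(w^t)-\ip{v^t}{w^\star-w^t}\ge0,\\
M_t&=\textstyle\sum_{s=1}^t\alpha_s\ip{\xi^s}{w^\star-y^s},\\
\phi_t(x)&=\textstyle\sum_{s=1}^t\alpha_s\ip{g^s}{x-y^s}+A_t\ip{v^t}{x-w^t}+h_t(x),\qquad\phi_0=0.
\end{align*}
For $t\ge1$, let $x^t$ be the minimizer of $\phi_t$ over $\R^d$.

\begin{theorem}[Pathwise bound for DAProx]\label{thm:path}
For every $t\ge1$,
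\begin{multline}\label{eq:path}
A_t\bigl(F_\lambda(w^t)-F_\lambda(w^\star)+B_t\bigr)+\sum_{s=1}^t\alpha_sD_s(w^\star)+\frac{\beta_t}2\|x^t-w^\star\|^2\\
\le h_t(w^\star)+M_t+\sum_{s=1}^t\Bigl(\frac{\alpha_s^2}{2\beta_s}\|g^s-\hat g^s\|_*^2-A_{s-1}D_s(w^{s-1})-(h_s-h_{s-1})(y^s)\Bigr).
\end{multline}
\end{theorem}

\begin{proof}
We bound $\phi_t(w^\star)$ from below and then compute it exactly.
For $t\ge2$, the identities~\eqref{eq:y} and monotonicity of $\partial\Psi$ give
\[
A_t\ip{v^t}{y^t-w^t}-A_{t-1}\ip{v^{t-1}}{y^t-w^{t-1}}
=\frac{A_tA_{t-1}}{\alpha_t}\ip{v^t-v^{t-1}}{w^t-w^{t-1}}\ge0.
\]
The term $s=t$ of the sum in $\phi_t$ vanishes at $y^t$. Therefore
\[
\phi_t(y^t)\ge\phi_{t-1}(y^t)+(h_t-h_{t-1})(y^t).
\]
This also holds for $t=1$, because $y^1=w^1$.
By~\eqref{eq:opt}, $\nabla\phi_t(y^t)=\alpha_t(g^t-\hat g^t)$. Strong convexity now yields
\[
\min\phi_t\ge\phi_t(y^t)-\frac{\alpha_t^2}{2\beta_t}\|g^t-\hat g^t\|_*^2
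\ge\min\phi_{t-1}+(h_t-h_{t-1})(y^t)-\frac{\alpha_t^2}{2\beta_t}\|g^t-\hat g^t\|_*^2 .
\]
Summing, and using strong convexity once more,
\begin{equation}\label{eq:philower}
\phi_t(w^\star)\ge\frac{\beta_t}2\|x^t-w^\star\|^2+\sum_{s=1}^t\Bigl((h_s-h_{s-1})(y^s)-\frac{\alpha_s^2}{2\beta_s}\|g^s-\hat g^s\|_*^2\Bigr).
\end{equation}

For the loss we use the telescoping identity of~\cite{ns,cutkosky,joulani}. By~\eqref{eq:y},
\begin{align*}
\alpha_s\ip{p^s}{y^s-w^\star}
&=\alpha_s\ip{p^s}{w^s-w^\star}+A_{s-1}\ip{p^s}{w^s-w^{s-1}}\\
&=A_sf(w^s)-A_{s-1}f(w^{s-1})-\alpha_sf(w^\star)+\alpha_sD_s(w^\star)+A_{s-1}D_s(w^{s-1}).
\end{align*}
Sum over $s$ and use $\ip{v^t}{w^t-w^\star}=\lambda\Psi(w^t)-\lambda\Psi(w^\star)+B_t$. This gives
\[
\phi_t(w^\star)=h_t(w^\star)+M_t-A_t\bigl(F_\lambda(w^t)-F_\lambda(w^\star)+B_t\bigr)-\sum_{s=1}^t\bigl(\alpha_sD_s(w^\star)+A_{s-1}D_s(w^{s-1})\bigr).
\]
Comparison with~\eqref{eq:philower} proves~\eqref{eq:path}.
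\end{proof}

We now return to~\eqref{eq:daprox} and the Euclidean norm, so $\beta_t=1/\eta_t$. Let
\[
\Gamma_t=\bigl(F_\lambda(w^t)-F_\lambda(w^\star)\bigr)+B_t+\frac1t\sum_{s=1}^tD_s(w^\star)+\frac{\|x^t-w^\star\|^2}{2\gamma_t},
\]
a sum of four nonnegative terms. With $\eta_0^{-1}=0$, Theorem~\ref{thm:path} gives
\begin{equation}\label{eq:gamma}
t\,\Gamma_t\le\frac{R^2}{2\eta_t}+\frac12\sum_{s=1}^t\eta_s\|g^s\|^2+M_t-\frac12\sum_{s=1}^t(\eta_s^{-1}-\eta_{s-1}^{-1})\|y^s-w^0\|^2 .
\end{equation}
Proximal maps are nonexpansive, so by induction $w^t$ and $y^t$ are square integrable. Hence $M_t$ is a martingale with mean zero. The last sum in~\eqref{eq:gamma} is nonnegative, and so
\begin{equation}\label{eq:mean}
\E[\Gamma_t]\le\frac{R^2}{2t\eta_t}+\frac{G^2}{2t}\sum_{s=1}^t\eta_s .
\end{equation}

\paragraph{Constant stepsize.}
For $\eta_s=R/(G\sqrt T)$ and $t=T$, each term on the right of~\eqref{eq:mean} equals $GR/(2\sqrt T)$. This proves~(c).

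\paragraph{Diminishing stepsize.}
For $\eta_s=R/(G\sqrt{2s})$, the inequality $\sum_{s\le t}s^{-1/2}\le2\sqrt t$ gives
\begin{equation}\label{eq:rate}
\E[\Gamma_t]\le\frac{\sqrt2\,GR}{\sqrt t}=\frac{R^2}{\gamma_t},
\end{equation}
which proves~(a).

For~(b), fix $t$ and put $\theta=1/(2GR\sqrt{2t})$. Given the past, $\ip{g^s}{w^\star-y^s}$ lies in an interval of length $2G\|w^\star-y^s\|$. Applying Hoeffding's lemma conditionally at each step,
\[
\E\exp\Bigl(\theta M_t-\frac{\theta^2G^2}2\sum_{s=1}^t\|w^\star-y^s\|^2\Bigr)\le1 .
\]
We have $\|w^\star-y^s\|^2\le2R^2+2\|y^s-w^0\|^2$. By Markov's inequality, with probability at least $1-\varepsilon$,
\[
M_t\le\theta G^2R^2t+\theta G^2\sum_{s=1}^t\|y^s-w^0\|^2+\frac{\ln(1/\varepsilon)}\theta .
\]
For $s\le t$ we have $\frac12(\eta_s^{-1}-\eta_{s-1}^{-1})\ge G/(2R\sqrt{2t})=\theta G^2$, so the last sum in~\eqref{eq:gamma} absorbs the middle term. What remains is
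\[
\Gamma_t\le\Bigl(\sqrt2+\frac1{2\sqrt2}+2\sqrt2\ln(1/\varepsilon)\Bigr)\frac{GR}{\sqrt t},
\]
which implies~(b). \qed

\subsection{Proof of Theorem~\ref{thm:quant}}

Write $\bar p^t$ and $\bar\xi^t$ for the averages of $p^s$ and $\xi^s$ over $1\le s\le t$. By Assumption~\ref{asmp}(c), $\|p^s\|\le G$ and the conditional second moment of $\xi^s$ is at most $G^2$. In particular $\E\|\bar\xi^t\|^2\le G^2/t$.

\paragraph{Part (a).}
The inclusion $w^t\in Q(v^t)$ is~\eqref{eq:v}. The equation $\nabla\phi_t(x^t)=0$ reads
\begin{equation}\label{eq:residual}
v^t+\bar g^t=(w^0-x^t)/\gamma_t .
\end{equation}
By~\eqref{eq:rate}, $\E\|x^t-w^\star\|^2\le2\gamma_t\E[\Gamma_t]\le2R^2$. Therefore
\begin{equation}\label{eq:resbound}
\bigl(\E\|v^t+\bar g^t\|^2\bigr)^{1/2}\le\frac{(1+\sqrt2)R}{\gamma_t}=\frac{(2+\sqrt2)G}{\sqrt t},
\end{equation}
and $(2+\sqrt2)^2<12$.

\paragraph{Part (b).}
By~\eqref{eq:opt} and~\eqref{eq:residual}, $y^s=x^s+\eta_sg^s$. Hence $\E\|y^s-w^\star\|^2\le\frac92R^2$, and the increments of $M_t$ have uniformly bounded second moments.
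The strong law for martingales gives $M_t/t\to0$ and $\bar\xi^t\to0$ almost surely.
The series $\sum_s\eta_s\|g^s\|^2/s$ has finite mean, so Kronecker's lemma gives $\frac1t\sum_{s\le t}\eta_s\|g^s\|^2\to0$ almost surely.

Fix a sample path on which these three limits hold. Then $\Gamma_t\to0$ by~\eqref{eq:gamma}, and~\eqref{eq:residual} gives
\[
\|v^t+\bar p^t\|\le R/\gamma_t+\sqrt{2\Gamma_t/\gamma_t}+\|\bar\xi^t\|\to0 .
\]
In particular $(v^t)$ is bounded. For every $x$, the subgradient inequalities at $w^s$ and $w^t$ can be written as
\[
f(x)\ge f(w^\star)+\ip{p^s}{x-w^\star}-D_s(w^\star),\qquad
\lambda\Psi(x)\ge\lambda\Psi(w^\star)+\ip{v^t}{x-w^\star}-B_t .
\]
Average the first over $s\le t$. Both error terms are then at most $\Gamma_t$. Passing to the limit, every cluster point $v$ of $(v^t)$ satisfies $-v\in\partial f(w^\star)$ and $v\in\lambda\partial\Psi(w^\star)$.
Thus $\dist(v^t,\cV^\star)\to0$, and $H(w^t)\to0$ by Lemma~\ref{lem:margin}. Since $H$ takes finitely many values, $H(w^t)=0$ for all large $t$.

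\paragraph{Part (c).}
Now $\cV^\star=\{-\nabla f(w^\star)\}$, so the first inequality is Lemma~\ref{lem:margin}.
Convexity and $L$-smoothness imply $\|p^s-\nabla f(w^\star)\|^2\le2LD_s(w^\star)$. Also $\|\nabla f(w^\star)\|\le G$. By Jensen's inequality,
\[
\|\bar p^t-\nabla f(w^\star)\|^2\le\min\{2L\Gamma_t,\,4G^2\}.
\]
Decompose
\[
v^t+\nabla f(w^\star)=(v^t+\bar g^t-\bar\xi^t)-(\bar p^t-\nabla f(w^\star)).
\]
By~\eqref{eq:resbound}, the first bracket has root mean square at most $(3+\sqrt2)G/\sqrt t$. Together with~\eqref{eq:rate}, this gives
\[
\E\|v^t+\nabla f(w^\star)\|^2\le\frac{39G^2}t+\min\Bigl\{\frac{6LGR}{\sqrt t},\,8G^2\Bigr\}\le47\Delta_t .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}

In all three cases $h_t\ge h_{t-1}$. We first check that $y^t$ is square integrable, so that $\E[M_t]=0$.
In~(b) and~(c), $w^t$ is a fixed proximal map applied to a fixed affine function of earlier iterates and gradients, and induction applies as before.
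In~(a), strong convexity gives $\|x^t-y^t\|\le\|g^t\|_*/\beta_t$, and~\eqref{eq:path} gives
\[
\frac{\beta_t}2\|x^t-w^\star\|^2\le h_t(w^\star)+M_{t-1}+\|\xi^t\|_*\|y^t-w^\star\|+\sum_{s=1}^t\frac{\|g^s\|_*^2}{2\beta_s}.
\]
If $M_{t-1}$ is integrable, Young's inequality shows that $y^t$ is square integrable, and then $M_t$ is integrable. Induction applies again.

\paragraph{Part (a).}
Here $\beta_t=G\sqrt{\rho t/\Theta}$. Both $h_t(w^\star)$ and $\sum_{s\le t}G^2/(2\beta_s)$ are at most $G\sqrt{t\Theta/\rho}$. Take expectations in~\eqref{eq:path} and divide by $t$.

\paragraph{Part (b).}
Here $\beta_t=\mu(1+t(t-1)/2)\ge\mu t^2/3$. Since $D_s(w^\star)\ge\frac\mu2\|w^\star-w^s\|^2$, we have
$h_t(w^\star)-\sum_{s\le t}sD_s(w^\star)\le\mu R^2/2$.
So~\eqref{eq:path} gives $A_t\epsilon_t\le\mu R^2/2+3tG^2/(2\mu)$, and $A_t\ge t^2/2$.

\paragraph{Part (c).}
Here $\beta_t=8L+2\sigma t^{3/2}/R$. Put $p^0=\nabla f(w^0)$. Since $\xi^s$ has conditional mean zero,
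\[
\E\|g^s-g^{s-1}\|^2\le\sigma^2+\E\|p^s-g^{s-1}\|^2\le3\sigma^2+2\E\|p^s-p^{s-1}\|^2 .
\]
The negative terms in~\eqref{eq:path} absorb the contribution of $p^s-p^{s-1}$. Indeed, for $s\ge2$, smoothness gives
\[
\frac{s^2}{\beta_s}\|p^s-p^{s-1}\|^2\le\frac{s^2}4D_s(w^{s-1})\le A_{s-1}D_s(w^{s-1}),
\]
while for $s=1$ we have $\|p^1-p^0\|^2/\beta_1\le\frac L8\|w^1-w^0\|^2\le h_1(y^1)$. Hence
\[
A_t\epsilon_t\le\frac{\beta_tR^2}2+\sum_{s=1}^t\frac{3\sigma^2s^2}{2\beta_s}\le4LR^2+\frac74\sigma Rt^{3/2}.
\]
Dividing by $A_t\ge t^2/2$ finishes the proof. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:undamped}}

By rescaling, take $G=R=1$ and $w^0=0$. Let $A_t=\sum_{s\le t}\alpha_s$.
To bound $\cE_t$ from below, use a one-bit PAR with $q_1\ge\max\{1,\max_{s\le t}A_s/\beta_s\}$. The proximal maps in~\eqref{eq:undamped} then act as the identity up to $w^{t+1}$.
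Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
\cE_t^2\le2^{-18}\,\frac{\ln t}{t}\qquad\text{for all large }t .
\end{equation}

\paragraph{Two hard functions.}
First let $f(w)=\kappa|w-1|$ on $\R$, with $\kappa=\frac12\min\{1,\beta_t/A_t\}$. Then $|w^{t+1}|\le1/2$, so $\cE_t\ge\kappa/2$. For large $t$ we have $\cE_t<1/4$, and hence $\cE_t\ge\beta_t/(4A_t)$.

For the second function, following~\cite{harvey,ks}, call $c\in\R_+^t$ \emph{admissible} if $\|c\|\le2$ and $c_j\sum_{s=j}^t\alpha_s\le\alpha_j$ for all $j$. With $e_i$ the standard basis of $\R^{t+1}$, set
\[
b_i=\frac14\sum_{j<i}c_je_j-\frac12e_i,\qquad f(w)=\max\Bigl\{0,\max_{i\le t+1}\ip{b_i}w\Bigr\}.
\]
This function is $1$-Lipschitz and is minimized at $0$. The oracle returns the active $b_i$ of least index, or $0$ if no $b_i$ is active.

We claim that $g^i=b_i$ for $i\le t+1$. This is clear for $i=1$. If it holds before step $i\ge2$, then $w_j^i=0$ for $j\ge i$, and for $j<i$,
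\[
\beta_{i-1}w_j^i=\frac{\alpha_j}2-\frac{c_j}4\sum_{j<s<i}\alpha_s\ge\frac{\alpha_j}4>0 .
\]
So $\ip{b_k}{w^i}$ equals $\frac14\sum_{j<i}c_jw_j^i\ge0$ for $k\ge i$ and is strictly smaller for $k<i$. This proves the claim.

It follows that $\cE_t\ge f(w^{t+1})\ge\sum_jc_j\alpha_j/(16\beta_t)$. Multiplying the two lower bounds eliminates $\beta_t$: for all large $t$ and all admissible $c$,
\begin{equation}\label{eq:product}
64\,\cE_t^2\ge\frac1{A_t}\sum_{j=1}^tc_j\alpha_j .
\end{equation}

\paragraph{The weights are spread out.}
The vector $c_j=\alpha_j/A_t$ is admissible, so $\sum_{j\le t}(\alpha_j/A_t)^2\le\ln t/t$ for large $t$.
The term $j=1$ and the Cauchy--Schwarz inequality give, respectively,
\[
A_t\ge t^{1/3}\qquad\text{and}\qquad\sum_{t-\sqrt t<j\le t}\alpha_j\le\frac{A_t}2
\]
for large $t$. Put $r_j=\alpha_j/A_j$. For large $t$ it follows that
\begin{equation}\label{eq:window}
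r_t\le\frac12,\qquad
\frac{r_j}2\le\frac{\alpha_j}{A_t}\le r_j\quad(t-\sqrt t<j\le t),\qquad
\sum_{t-\sqrt t<j\le t}r_j\le1 .
\end{equation}

There are infinitely many $n$ with $A_{n^2}\ge n^{1/4}A_n$. Otherwise $A_t/t^{1/4}$ would decrease along some sequence $n,n^2,n^4,\dots$, contrary to $A_t\ge t^{1/3}$.
Fix a large such $n$. Since $\ln(A_j/A_{j-1})=-\ln(1-r_j)\le2r_j$ for $j>n$,
\begin{equation}\label{eq:Z}
Z:=\sum_{n<j\le n^2}r_j\ge\frac12\ln\frac{A_{n^2}}{A_n}\ge\frac{\ln n}8\ge5 .
\end{equation}

\paragraph{Summing over scales.}
For $n<t\le n^2$, use the admissible vector
\[
c_j=\min\Bigl\{\frac{\alpha_j}{\sum_{s=j}^t\alpha_s},\ \frac1{t-j+1}\Bigr\}.
\]
Let $k\in\{1,2,4,\dots\}$ satisfy $2k\le\sqrt n$. For large $n$ there are at least $\frac12\ln n$ such $k$.
Let $P$ and $P'$ be the sums of $\alpha_j$ over $(t-2k,t-k]$ and $(t-2k,t]$, and let $X_{t,k}$ and $X'_{t,k}$ be the corresponding sums of $r_j$.
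The indices in $(t-2k,t-k]$ with $\alpha_j\ge P/(2k)$ carry weight at least $P/2$, and each has $c_j\ge P/(2kP')$. By~\eqref{eq:window},
\[
\frac1{A_t}\sum_{t-2k<j\le t-k}c_j\alpha_j\ge\frac{P^2}{4kP'A_t}\ge\frac{X_{t,k}^2}{16kX'_{t,k}} .
\]

Now sum over $n<t\le n^2$. Each $j\in(n,n^2-2k]$ occurs in $k$ of the sums $X_{t,k}$. The sums $X'_{t,k}$ involve only $j\in(n-2k,n^2]$, each at most $2k$ times. The last inequality in~\eqref{eq:window}, at $n^2$ and at $n$, therefore gives
\[
\sum_tX_{t,k}\ge k(Z-1),\qquad\sum_tX'_{t,k}\le2k(Z+1).
\]
By Cauchy--Schwarz and $Z\ge5$,
\[
\sum_t\frac{X_{t,k}^2}{16kX'_{t,k}}\ge\frac{(Z-1)^2}{32(Z+1)}\ge\frac Z{64}.
\]
For fixed $t$, the blocks $(t-2k,t-k]$ are disjoint. Summing over $k$ and using~\eqref{eq:product} and~\eqref{eq:Z},
\[
64\sum_{n<t\le n^2}\cE_t^2\ge\frac{\ln n}2\cdot\frac Z{64}\ge2^{-10}\ln^2n .
\]
But~\eqref{eq:contra} bounds the left-hand side by $2^{-12}\cdot2\ln n\cdot\ln n=2^{-11}\ln^2n$, a contradiction. \qed

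\subsection{Proof of Theorem~\ref{thm:minimax}}

We use Le Cam's two-point method. Set
\[
n=\bigl\lfloor\min\{t,\,LR\sqrt t/G\}\bigr\rfloor,\qquad d=n+1,\qquad q=\frac R{\sqrt d},\qquad
\theta=\frac1{4\sqrt t},\qquad\tau=\frac{G\theta}2 .
\]
Let $\Psi$ be the indicator of $[-q,q]^d$, so that $\cT=\{0\}$, and let $w^0=0$. In the two problems, $z\in\{-1,1\}$ has mean $+\theta$ and $-\theta$ respectively. The oracle is $g(w,z)=\nabla_wf(w,z)$.

\paragraph{The losses.}
If $n=0$, take $f(w,z)=-\frac G2zw$. Then $w^\star=\pm q$ and $\delta_1=\tau$.
If $n\ge1$, take
\[
f(w,z)=\frac\kappa2\ip cw^2-\frac G2z\ip bw,
\]
where
\[
c=\Bigl(1,-\frac2n,\dots,-\frac2n\Bigr),\qquad b=\frac{(0,1,\dots,1)}{\sqrt n},\qquad\kappa=\frac{\tau\sqrt n}{4q}.
\]
We have $\|c\|^2\le5$ and $\|c\|_1=3$. The gradient is Lipschitz with constant at most
$5\kappa\le2\tau n/R\le L$.
On the box, $\|g(w,z)\|\le3\sqrt5\,\kappa q+G/2\le G$, because $n\le t$ gives $\kappa q\le G/32$.
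At the corner $w=\pm q\mathbf 1$, the gradient of the corresponding population loss is
\[
\mp(\kappa qc+\tau b)=\mp\Bigl(\frac{\tau\sqrt n}4,\frac\tau{2\sqrt n},\dots,\frac\tau{2\sqrt n}\Bigr).
\]
So this corner is the unique minimizer, it has norm $R$, and $\delta_1=\tau\sqrt n/4$.

In both cases, since $\tau^2=G^2/(64t)$ and $n+2\ge1+\min\{t,LR\sqrt t/G\}$,
\[
\delta_1^2\ge\frac{G^2(n+2)}{3072\,t}\ge\frac{\Delta_t}{3072}.
\]

\paragraph{Testing.}
The Kullback--Leibler divergence between the two laws of $(z^1,\dots,z^t)$ is
\[
t\theta\ln\frac{1+\theta}{1-\theta}\le\frac{2t\theta^2}{1-\theta}\le\frac16 .
\]
By Pinsker's inequality, their total variation distance is less than $1/3$. The two values of $w_1^\star$ differ, so on one of the problems $\hat w_1\ne w_1^\star$ with probability at least $1/3$. On that problem $\E[H(\hat w)]\ge\delta_1^2/3\ge10^{-4}\Delta_t$. \qed

\begin{thebibliography}{99}\small
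\bibitem{chen} X.~Chen, Q.~Lin and J.~Pe\~na. Optimal regularized dual averaging methods for stochastic optimization. \emph{NeurIPS}, 2012.
\bibitem{cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{defeo} F.~de Feo. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420.
\bibitem{dockhorn} T.~Dockhorn, Y.~Yu, E.~Sari, M.~Zolnouri and V.~Partovi Nia. Demystifying and generalizing BinaryConnect. \emph{NeurIPS}, 2021.
\bibitem{drori} Y.~Drori and M.~Teboulle. An optimal variant of Kelley's cutting-plane method. \emph{Mathematical Programming}, 160, 2016.
\bibitem{duchi} J.~C.~Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 49, 2021.
\bibitem{harvey} N.~J.~A.~Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
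\bibitem{jain} P.~Jain, D.~Nagaraj and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
\bibitem{parq} L.~Jin, J.~Ma, Z.~Liu, A.~Gromov, A.~Defazio and L.~Xiao. PARQ: Piecewise-affine regularized quantization. arXiv:2503.15748, 2025.
\bibitem{joulani} P.~Joulani, A.~Raj, A.~Gy\"orgy and C.~Szepesv\'ari. A simpler approach to accelerated optimization: iterative averaging meets optimism. \emph{ICML}, 2020.
\bibitem{ks} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, version of October 2026.
\bibitem{kungurtsev} V.~Kungurtsev and V.~Shikhman. Regularized quasi-monotone method for stochastic optimization. \emph{Optimization Letters}, 2023.
\bibitem{lee} S.~Lee and S.~J.~Wright. Manifold identification in dual averaging for regularized stochastic online learning. \emph{JMLR}, 13:1705--1744, 2012.
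\bibitem{liu} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. \emph{ICLR}, 2024; revised version arXiv:2312.08531.
\bibitem{nesterov} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120, 2009.
\bibitem{ns} Y.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{Journal of Optimization Theory and Applications}, 165, 2015.
\bibitem{tao} W.~Tao, Z.~Pan, G.~Wu and Q.~Tao. The strength of Nesterov's extrapolation in the individual convergence of nonsmooth optimization. \emph{IEEE Transactions on Neural Networks and Learning Systems}, 2020; arXiv:2006.04340.
\bibitem{xiao} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR}, 11, 2010.
\bibitem{zamani} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
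\end{thebibliography}

\end{document}
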